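# A third asset can destroy universal investment under transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-asset market with proportional transaction costs, a single non-anticipating policy can match, on individual price sequences, the growth rate of the best no-trade interval chosen in hindsight (Iyengar, 2005). We show that this guarantee fails for three assets whenever two of them have the same positive cost rate. Take a two-asset IID market whose log-optimal portfolio holds both assets. Replace one asset by two exchangeable copies that are sufficiently similar but not redundant, and let their common drift range over a short interval. Each resulting market has a unique optimal policy in the sense of the Bellman equation. For every non-anticipating policy there is a price sequence, with moves below any prescribed bound, on which one of these optimal policies earns exponentially more. The result covers two highly correlated lognormal stocks and cash. The same failure occurs for a one-parameter family of policies with convex no-trade sets.

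## 1 Introduction

In an independent identically distributed (IID) market without costs, wealth grows fastest when it is rebalanced to a fixed portfolio (Kelly, 1956; Breiman, 1961). Cover (1991) found a single policy that matches the growth rate of the best such rule on every price sequence, and Ordentlich and Cover (1998) determined the exact price of hindsight. Blum and Kalai (1999) extended Cover's theorem to proportional costs, with the same benchmark. Under costs, however, an optimal policy leaves the portfolio alone inside a no-trade set (Taksar et al., 1988; Davis and Norman, 1990).

Iyengar (2005) proved the appropriate analogue of Cover's theorem for two assets. There the no-trade set is an interval, and a mixture over intervals matches the best one in hindsight, provided that it does not degenerate. His proof needs the class of policies to be small, and the portfolio process to depend continuously on the policy, uniformly in time. He left larger markets open and suggested that a restriction to convex no-trade sets would give a universal result.

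We show that the guarantee already fails for three assets, two of which have the same cost rate.

- **Convex no-trade sets.** Apply an interval policy to the combined value of two stocks, buying the smaller holding first and selling the larger holding first. The no-trade set is convex, and each correction is a cheapest one. No policy is universal for a continuous one-parameter family of these rules if the intervals lie in $(0,1)$, are wider than the bid-ask spread, and have a varying lower endpoint (Theorem 1).
- **Growth optimal policies.** The same holds, at every positive cost level, for the optimal policies of IID markets with two exchangeable, nearly identical stocks and one unknown drift (Theorem 2). We require an interior log-optimal portfolio and a non-redundancy condition.
- **Small costs.** The loss in growth rate stays bounded away from zero as costs vanish, provided the two stocks are taken correspondingly close.

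These statements concern individual sequences. They do not prevent an investor from learning to grow optimally in a market that really is IID.

The cause is sensitive dependence on the initial portfolio. We construct a fair market in which two investors who follow the same rule from nearby portfolios separate exponentially fast. Ever finer digits of the parameter then determine later and later positions. Choosing one real number in hindsight amounts to placing infinitely many bets after seeing their outcomes.

Earlier work on several assets mostly concerns a given stochastic model. Györfi and Vajda (2008) and Palczewski and Stettner (2008) construct growth optimal policies in Markov markets, and Jelito and Stettner (2026) prove uniqueness of the optimal trade in a Lévy model. Possamaï et al. (2013) observe non-convex no-trade sets numerically. Jeon et al. (2026) prove regularity and turnpike theorems for two stocks under power utility. None of these papers gives a guarantee on individual sequences.

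We borrow three ideas. Our fair markets are the martingale price systems of Jouini and Kallal (1995). The nested intervals come from one-dimensional dynamics (Li and Yorke, 1975) and resemble the lower bound for learning thresholds (Littlestone, 1988). A link between positive Lyapunov exponents and dependence on the future appears in Crauel (1993).

Section 2 sets up the model. Section 3 treats the convex policies, Section 4 treats growth optimal policies, and Section 5 concludes.

## 2 Market model

A *position* is a nonzero vector $b\ge 0$ of dollar holdings. Its wealth is $|b|=\sum_i b(i)$ and its portfolio is $b/|b|$. Products and quotients of vectors are taken coordinatewise.

Asset $i$ has cost rate $\lambda_i\in[0,1)$. Put $\mathcal P=\prod_i[1-\lambda_i,1+\lambda_i]$. The positions attainable from $b$ form the set

$$T(b)=\Big\{z:\sum_i\big(z(i)-b(i)\big)+\sum_i\lambda_i|z(i)-b(i)|\le0\Big\}=\{z: p\cdot z\le p\cdot b\ \text{ for all }p\in\mathcal P\}.\tag{1}$$

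A *non-anticipating policy* chooses $z_n\in T(b_n)$ as a function of the past price relatives $x_1,\dots,x_{n-1}$. Then $b_{n+1}=z_nx_n$, and the wealth is $S_n=|b_n|$. A *stationary policy* is a continuous, positively homogeneous map $f$ with $f(b)\in T(b)$. Its wealth is written $S_n^f$, and $\|f-f'\|$ denotes the uniform distance on the simplex.

Throughout, fix an initial position $b_1$ with positive coordinates and a number $\bar r>1$. We consider only sequences that satisfy the following condition.

**Assumption 1** *The price relatives are positive, and $x_n(i)/x_n(j)\le\bar r$ for all $n,i,j$.*

A policy with wealth $\widehat S_n$ is *universal* for a class $\mathcal F$ of stationary policies if $\liminf_n\frac1n\log(\widehat S_n/\sup_{f\in\mathcal F}S_n^f)\ge0$ on every such sequence. We say that $\mathcal F$ *forces loss* $c>0$ if, for every non-anticipating policy, there are such a sequence and an $f\in\mathcal F$ with

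$$\liminf_{n\to\infty}\frac1n\log\frac{S_n^f}{\widehat S_n}\ge c.\tag{2}$$

A class that forces a loss has no universal policy.

An *IID market* is specified by a positive random vector $X$ with $\mathbf E|\log X(i)|<\infty$. The distance between two markets is the infimum, over couplings, of $\mathbf E\max_i|\log X(i)-\log X'(i)|$. The Bellman equation is

$$V(b)+g=\max_{z\in T(b)}U(z),\qquad U(z)=\mathbf EV(zX),\tag{3}$$

where $V$ is continuous and $V(tb)=V(b)+\log t$. A *Bellman policy* selects a maximizer in (3).

Since $V(b)-\log|b|$ is bounded, iterating (3) gives $\mathbf E\log S_n\le ng+O(1)$ for every policy, and $\mathbf E\log S_n=ng+O(1)$ for a Bellman policy. So a Bellman policy is growth optimal, and it is within a constant of optimal at every horizon.

Call $X$ *regular* if for every vector $\xi\ne0$ there is an $x$ in its support such that $p\cdot(\xi x)\neq0$ for all $p\in\mathcal P$. This is our non-redundancy condition. The next lemma collects dynamic programming facts of a standard kind.

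**Lemma 1**

*(a) Equation (3) has a concave solution. If the market and the costs are symmetric in assets 1 and 2, it has a symmetric concave solution.*

*(b) If $X_k\to X$, normalized concave solutions for $X_k$ have a subsequence that converges uniformly to a solution for $X$. Along it, limits of maximizers at converging positions are maximizers.*

*(c) Let $V,V'$ be solutions for one market, let $V-V'$ be maximal at $b$, and let $z$ be a maximizer for $V$ at $b$. Then $z$ is also a maximizer for $V'$, and $V-V'$ is maximal at $zx$ for every $x$ in the support.*

*(d) Suppose $V$ has a unique Bellman policy, and under it one fixed portfolio can be reached from every position by moves in the support. Then $V$ is the only solution, up to an additive constant.*

*(e) Let $V$ be a concave solution, and let $U$ be affine on a segment with direction $\xi$. Then for every $x$ in the support some $p\in\mathcal P$ has $p\cdot(\xi x)=0$. In particular, $U$ is strictly concave in a regular market.*

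**Proof:** Let $\mathcal V$ be the set of concave $V$ that satisfy $V(tb)=V(b)+\log t$, vanish at $(1,\dots,1)$, and have $V(z)\le V(b)$ for $z\in T(b)$. Every normalized concave solution lies in $\mathcal V$.

For portfolios $b,b'$ we have $tb'\in T(b)$ with $t=\min_p p\cdot b/p\cdot b'$. Hence the members of $\mathcal V$ are uniformly Lipschitz on the simplex, and $\mathcal V$ is compact and convex. The normalized Bellman operator maps $\mathcal V$ continuously into itself, and it preserves symmetry in a symmetric market. Schauder's theorem gives (a).

Members of $\mathcal V$ are monotone, so $|V(zx)-V(zx')|\le\max_i|\log x(i)-\log x'(i)|$. Together with compactness, this gives (b).

For (c), let $D=\max(V-V')$. Then
$$D+g-g'\le U(z)-U'(z)\le D.$$
Thus $g\le g'$, and $g=g'$ by symmetry. Both inequalities are therefore equalities, which is the claim.

For (d), apply (c) to $(V,V')$ and to $(V',V)$. The sets where $V-V'$ is maximal and minimal are both invariant under the policy. Both contain the fixed portfolio, so $V-V'$ is constant.

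For (e), let the segment be $[z,z']$. By concavity, $V$ is affine on $[zx,z'x]$ for every $x$ in the support. The function $e^V$ is homogeneous and quasi-concave, hence concave, so $V$ is constant on that segment. If $p\cdot(z'x)<p\cdot(zx)$ for all $p\in\mathcal P$, then $tz'x\in T(zx)$ for some $t>1$, which gives $V(z'x)<V(zx)$. The reverse inequality is excluded in the same way. Since $\mathcal P$ is connected, equality holds for some $p$. ∎

## 3 Split interval policies

From now on there are three assets and $\lambda_1=\lambda_2=\lambda$. We call assets 1 and 2 the *stocks*.

Let $\alpha=[\alpha_1,\alpha_2]\subset(0,1)$. The *split interval policy* $f_\alpha$ does not trade while the stocks together make up a fraction of wealth in $\alpha$. Otherwise it trades stocks against asset 3, with equality in (1), until that fraction equals the nearer endpoint. It buys the smaller holding first and sells the larger holding first. Thus, for a suitable level $\ell$ and $i=1,2$, a purchase gives $z(i)=\max\{b(i),\ell\}$ and a sale gives $z(i)=\min\{b(i),\ell\}$.

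The no-trade set of $f_\alpha$ is convex, and $f_\alpha(b)$ is a cheapest correction into it. Purchases preserve $p^1\cdot b$ and sales preserve $p^2\cdot b$, where
$$p^1=(1+\lambda,1+\lambda,1-\lambda_3),\qquad p^2=(1-\lambda,1-\lambda,1+\lambda_3).$$
We call $pb$ the *values* of $b$ at prices $p$, and $pb/(p\cdot b)$ its *weights*. At the endpoint $\alpha_k$, the combined weight of the stocks at prices $p^k$ is
$$\beta_k=\frac{q_k\alpha_k}{q_k\alpha_k+1-\alpha_k},\qquad q_k=\frac{p^k(1)}{p^k(3)}.$$

We treat two cases.

- In the *wide case*, $\beta_1<\beta_2$. That is, $\alpha$ is wider than the bid-ask spread on the log-odds scale.
- In the *costless case*, all costs are zero and $\alpha_1=\alpha_2$. We need this case only for the statement about small costs.

### 3.1 A fair market that separates portfolios

The *move* from prices and weights $(p,w)$ to $(p',y)$ is the price relative $x=(y/w)(p/p')$. It multiplies the values of every position by $Y=y/w$. A random move is *fair* if $\mathbf Ey=w$, which means $\mathbf E[p'x]=p$.

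Suppose each move is conditionally f\air and starts at the prices where the previous one ended. The weights $w$ may be chosen afresh from the past. Then, by (1),
$$p_n\cdot b_n\ \text{ is a supermartingale for every non-anticipating policy.}\tag{4}$$

Fix small $s,\tau>0$ and put $u=(1,-1,0)$. There are four *states* $j=(k,\pm)$, $k=1,2$, with prices $p^j=p^k$ and weights
$$w^{j}=\Big(\beta_k\frac{1\pm s}2,\ \beta_k\frac{1\mp s}2,\ 1-\beta_k\Big).$$
Let $y^j(t)$ be the weights from which $f_\alpha$ reaches $w^j$ by a trade of size $t$.

- For $k=1$, take $w^j$ and shift weight $t$ from the smaller stock to asset 3. The trade leaves the larger stock untouched.
- For $k=2$, shift weight $t$ from asset 3 to the larger stock. The trade leaves the smaller stock untouched.

Each state $(k,\pm)$ has three *targets*. In the wide case they are the *stay* $y^{(k,\pm)}(s)$, the *flip* $y^{(k,\mp)}(\tau)$ and the *cross* $y^{(3-k,\pm)}(\tau)$. In the costless case they are the two stays $y^{(1,\pm)}(s)$, $y^{(2,\pm)}(s)$ and the flip $y^{(1,\mp)}(\tau)$.

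A *word* is a finite sequence of price relatives satisfying Assumption 1.

**Lemma 2** *One can choose $s,\tau,\bar\delta>0$ so that the following hold.*

*(a) For each state $i$ and each $|a|\le\bar\delta$, there is an almost surely finite random word of fair moves from $(p^i,w^i+au)$ to the three targets of $i$. Each target has positive probability. We call this a transition with centre $a$.*

*(b) Suppose the transition ends at a target $y=y^j(t)$, and put $Y=y/(w^i+au)$. If $f_\alpha$ starts with values $w^i+(a+\delta)u$, where $|\delta|\le\bar\delta$, then its final trade is nonzero and it ends with values*
$$(1+\gamma\delta)\,w^j+m\delta\,u,\qquad \gamma=Y(1)-Y(2),\quad m=(1-y(h))Y(h)+y(h)Y(3-h).\tag{5}$$
*Here $h$ is the untouched stock.*

*(c) Transitions with centre $0$ form an irreducible Markov chain in which the stationary mean of $\log m$ is positive. A flip with centre $0$ between the states $(1,\pm)$ has $m>1$.*

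**Proof:** First let each transition be a single move, and set $a=\tau=0$. Consider the state $(k,+)$ and the functionals
$$y(1)+y(2)-\beta_k\qquad\text{and}\qquad y(1)-y(2)-s\big(y(1)+y(2)\big).$$
Their only common zero in the simplex is $w^{(k,+)}$. With $\Delta=\beta_2-\beta_1$, their values at the targets and the numbers $m$ of (5) are as follows.

| target | functionals | $m$ |
|---|---|---|
| stay, $k=1$ | $(-s,\ s(1+s))$ | $1-s\frac{1+s}{1-s}$ |
| flip, $k=1$ | $(0,\ -2\beta_1s)$ | $1+\frac{2s(1-\beta_1)}{1-s}$ |
| cross from $k=1$ | $(\Delta,\ 0)$ | $\beta_2/\beta_1$ |
| stay, $k=2$ | $(s,\ s(1-s))$ | $1+s\frac{1-s}{1+s}$ |
| flip, $k=2$ | $(0,\ -2\beta_2s)$ | $1-\frac{2s(1-\beta_2)}{1+s}$ |
| cross from $k=2$ | $(-\Delta,\ 0)$ | $\beta_1/\beta_2$ |

The states $(k,-)$ are mirror images of these.

In the wide case, fairness forces the probabilities of stay, flip and cross to be in the ratios
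$$1:\frac{1+s}{2\beta_1}:\frac s\Delta\quad(k=1),\qquad\qquad 1:\frac{1-s}{2\beta_2}:\frac s\Delta\quad(k=2).$$
In stationarity the crosses in the two directions are equally frequent, so their contributions to the mean of $\log m$ cancel. It follows also that the stays at the two levels have a common frequency $\nu>0$. The stationary mean of $\log m$, divided by $\nu$, is
$$-s+s+s\frac{1-\beta_1}{\beta_1}-s\frac{1-\beta_2}{\beta_2}+O(s^2)=s\Big(\frac1{\beta_1}-\frac1{\beta_2}\Big)+O(s^2).$$

In the costless case, the two stays have equal probability $\nu$ and the flip has probability $\nu/\beta_1$. The corresponding quantity is $2s(1-\beta_1)/\beta_1+O(s^2)$.

Fix $s$ so small that the mean is positive and that stays and flips satisfy Assumption 1 strictly. The fair probabilities are unique and positive, so $w^i$ is interior to the triangle of its targets. These properties persist for small $\tau>0$ and small $a$.

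To obtain (5), note that the move produces the values $y+\delta(Y(1),-Y(2),0)$, whose total is $1+\gamma\delta$. For small $\delta$ the policy trades the same stock, in the same direction, as it does at $y$. The trade preserves the total and the value of stock $h$, and it restores the combined stock weight of $w^j$. Since $y(h)=w^j(h)$, this gives (5).

It remains to break a cross into small moves. Divide the segment from $w^i+au$ to the cross target into $L$ equal parts. Choose $L$ large, and then $\tau$ so small that every inner division point has combined stock weight in $(\beta_1,\beta_2)$.

Write the log-odds of that weight as $(1-\kappa)\operatorname{logit}\beta_1+\kappa\operatorname{logit}\beta_2$, and attach to the point the prices $(p^1)^{1-\kappa}(p^2)^\kappa\in\mathcal P$. The ordinary stock fraction there has log-odds $(1-\kappa)\operatorname{logit}\alpha_1+\kappa\operatorname{logit}\alpha_2$. It lies strictly inside $\alpha$, so for small $\delta$ the policy does not trade there.

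Now replace the cross target by the first division point, adjusting the probabilities to keep the move fair. From that point run a symmetric random walk on the division points until it reaches an end of the segment. If it returns to the start, the position of $f_\alpha$ is unchanged, and we begin again.

All these moves are fair, and they satisfy Assumption 1 when $L$ is large. The procedure ends almost surely at one of the three original targets. Their probabilities are unchanged, because the weights form a bounded martingale. Formula (5) is unchanged as well. ∎

### 3.2 Gains from hindsight

Given $r>0$, say that a word *carries* a compact interval $J$ from state $i$ to state $j$ *with gain* $g>0$ if the following holds. For every $\delta\in J$, the policy $f_\alpha$ started with values $w^i+\delta u$ ends, after a nonzero final trade, with values $S(w^j+\delta'u)$, where $S>g$. Moreover, $\delta'$ takes every value in $[-2r,2r]$ as $\delta$ ranges over $J$.

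**Lemma 3** *For every sufficiently small $r>0$ and every state $i$, there is a random word of fair moves, starting at prices $p^i$, with a finite set $\mathcal B_i$ of outcomes such that:*

*(a) each $B\in\mathcal B_i$ carries a subinterval of $[-r,r]$ from $i$ to some state $j(B)$, with a gain $g(B)$;*

*(b) $\sum_{B\in\mathcal B_i}\mathbf P(B)\,g(B)>1$.*

**Proof:** Run $N$ transitions with centre $0$, with coefficients $(m_t,\gamma_t)$. Put
$$M_t=m_t\cdots m_N,\qquad H=\sum_{t=1}^N\frac1{M_t},\qquad Z=\sum_{t=1}^N\frac{\gamma_t}{M_t}.$$
Let $\bar\gamma$ bound $|\gamma|$, and let $\kappa_0=\min\{\bar\delta/2,1/(2\bar\gamma)\}$.

We solve (5) backwards, writing $w$ for the weights of the current state. Terminal values $w+\delta_*u$ come from the values
$$\Big(1-\delta_*\sum_{l\ge t}\frac{\gamma_l}{M_l}\Big)w+\frac{\delta_*}{M_t}u$$
before transition $t$. If $|\delta_*|H\le\kappa_0$, the bracket lies in $[\frac12,\frac32]$ and every normalized deviation is at most $\bar\delta$. So (5) applies throughout, and
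$$\text{growth factor}=\frac1{1-\delta_*Z},\qquad |\text{initial deviation}|\le\frac{2|\delta_*|}{M_1}.\tag{6}$$

By Lemma 2(c), there is an $n_0$ such that $\mathbf E\log(m_1\cdots m_{n_0})>0$ from every state. For a small $q\in(0,1)$ we then have $\mathbf E(m_1\cdots m_{n_0})^{-q}<1$ from every state. Hence $\mathbf EM_t^{-q}\le C\rho^{N-t}$ with $\rho<1$. It follows that $M_1\to\infty$ in probability, and that $\mathbf EH^q$ is bounded uniformly in $N$.

Let $H',Z'$ be the corresponding sums for the first $N-1$ transitions. Then $H=(H'+1)/m_N$ and $Z=(Z'+\gamma_N)/m_N$. From any state, a stay and a flip have nonzero values of $\gamma$ of opposite signs. Whatever $Z'$ is, one of them keeps $|Z'+\gamma_N|$ bounded away from zero. So there are $K,\zeta,\pi_0>0$, independent of $N$, such that the event
$$E=\{H\le K,\ |Z|\ge\zeta\}$$
has probability at least $\pi_0$.

Fix $a_0=\min\{\bar\delta,\kappa_0/(2K)\}$. Put $a=a_0\operatorname{sign}Z$ on $E$ and $a=0$ elsewhere. Then
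$$1\le\frac1{1-aZ}\le2,\qquad \mathbf E\frac1{1-aZ}\ge1+\pi_0a_0\zeta.$$
Finish the word with one transition with centre $a$. This is fair, because $a$ depends only on earlier moves. By (5), the final deviations in $[-2r,2r]$ come from $\delta_*=a+\delta$ with $|\delta|\le C_1r$, where $C_1$ is a constant.

Let $\eta>0$, and make the following choices in order.

1. Choose $K_1$ so that $\mathbf P(H>K_1)\le\eta$ for all $N$.
2. Take $r$ so small that $C_1r\le\bar\delta$ and that, on $\{H\le K_1\}$, we have $|\delta_*|H\le\kappa_0$ and
$$\frac{1+\gamma\delta}{1-\delta_*Z}>g:=\frac{1-\eta}{1-aZ}.$$
3. Take $N$ so large that $M_1\ge2(a_0+C_1r)/r$ outside an event of probability $\eta$. By (6), the initial deviations then lie in $[-r,r]$.

Discard the two exceptional events. Then discard all but finitely many of the remaining words, losing probability at most $\eta$. The retained words satisfy (a), and
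$$\sum_B\mathbf P(B)g(B)\ge(1-\eta)(1+\pi_0a_0\zeta-6\eta).$$
This exceeds one for small $\eta$. ∎

Now let $(f_\theta)$ be a continuous path of stationary policies, and let $b^\theta$ be the position of $f_\theta$ after a given word, before it trades. A compact parameter interval $I$ *spans $J$ at state $i$* if, for all $\theta\in I$, the position $f_\alpha(b^\theta)$ has values $W(\theta)(w^i+\delta(\theta)u)$ at prices $p^i$, and $\delta(I)\supseteq J$.

**Lemma 4** *Suppose $B$ carries $J$ from $i$ to $j$ with gain $g$. There is an $\epsilon_1>0$ with the following property. If $I$ spans $J$ at $i$ and $\|f_\theta-f_\alpha\|\le\epsilon_1$ on $I$, then after $B$ some compact subinterval $I'$ spans $[-r,r]$ at $j$. On $I'$, the number $W(\theta)$ has been multiplied by at least $g$.*

**Proof:** Since $\delta(\cdot)$ is continuous, there is a compact subinterval $I'$ with $\delta(I')=J$. For $\theta\in I'$, compare the trajectories of $f_\theta$ and $f_\alpha$ from $b^\theta$ along $B$. The word is finite and $f_\alpha$ is continuous. So the two trajectories, divided by $W(\theta)$, are uniformly close when $\epsilon_1$ is small.

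The final trade of $f_\alpha$ is nonzero. Hence the final position of $f_\theta$ lies beyond the same endpoint of $\alpha$, and $f_\alpha$ maps it to weights of the form $w^j+\delta'u$. For small $\epsilon_1$, the error in $\delta'$ is less than $r$ and the growth factor still exceeds $g$. The intermediate value theorem completes the proof. ∎

### 3.3 No universal policy

**Theorem 1** *Let $\lambda_1=\lambda_2$. Let $\theta\mapsto\alpha(\theta)\subset(0,1)$ be continuous on a compact interval $\Theta$, with $\alpha_1(\theta)$ not constant. Suppose that the wide case holds for all $\theta$, or that the costless case holds for all $\theta$. Then there are $\epsilon_0,c>0$ such that every continuous path of stationary policies with $\sup_\theta\|f_\theta-f_{\alpha(\theta)}\|\le\epsilon_0$ forces loss $c$. In particular, the class $\{f_{\alpha(\theta)}\}$ has no universal policy.*

**Proof:** Choose $\theta_0$ at which $\alpha_1$ is not locally constant, and apply the construction above to $\alpha=\alpha(\theta_0)$.

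*Step 1: constants.* Consider the policies $f_{\alpha(\theta)}$ near the states $(1,\pm)$. Let $d$ be the weight of the larger stock at prices $p^1$, minus $\beta_1(1+s)/2$. After a purchase, $d$ and $\theta$ determine the portfolio up to reflection.

A flip acts on $d$ by a map that is smooth in $d$ and $\alpha_1(\theta)$. At $d=0$ and $\theta=\theta_0$, its derivative has modulus greater than one, by Lemma 2(c). So there is an $r_1\in(0,\bar\delta]$ such that flips expand distances uniformly on $[-r_1,r_1]$ for all $\theta$ near $\theta_0$.

Choose $r$ small enough for Lemma 3. By (5), we may also require that the stays at $(1,\pm)$ with centres $r_1/2$ and $-r_1/2$ carry compact subintervals of $(0,r_1)$ and $(-r_1,0)$ respectively. Let $\epsilon_1$ satisfy Lemma 4 for these stays and for all words in the sets $\mathcal B_i$.

*Step 2: spreading the parameters.* The no-trade set is convex, so small moves lead $f_\alpha(b_1)$ to the portfolio of state $(1,+)$ without any trading. Follow them by the stay $y^{(1,+)}(s)$, and call this word $B_0$. Consider three words: $B_0$, $B_0$ followed by another such stay, and $B_0$ followed by a flip. Each gives $d=0$ at $\theta_0$.

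Choose $\theta_1$ with $\alpha_1(\theta_1)\neq\alpha_1(\theta_0)$, and let $I$ be the interval between $\theta_0$ and $\theta_1$. Take $\theta_1$ so close to $\theta_0$ that, on $I$, Step 1 applies, $\|f_{\alpha(\theta)}-f_\alpha\|\le\epsilon_1/2$, and the three words give $|d|<r_1$.

We claim that the three words do not all give the same $d$ at $\theta_1$. Suppose the stay leaves $d$ unchanged. It does not change the value of stock 1, so it must leave the total value unchanged. This forces assets 2 and 3 to be held in the same proportion as in $w=w^{(1,+)}$. The weights are therefore $(1-\eta)w+\eta(1,0,0)$, where $\eta\ne0$ because the lower endpoints differ. Thus $d$ has the sign of $\eta$.

After a flip the larger stock is stock 2, and its weight is
$$\frac{(1-\eta)\,w(1)}{1-\eta+\eta Y(1)}.$$
Now $d$ has the sign of $-\eta$, which proves the claim.

Append flips to the three words. Since flips expand distances, one of the words eventually gives $\max_{I}|d|\ge r_1$. Stop at the first such time. We still have $d=0$ at $\theta_0$. So, for the policies $f_{\alpha(\theta)}$, the interval $I$ spans $[0,r_1]$ or $[-r_1,0]$ at one of the states $(1,\pm)$, and all the positions lie strictly in the buying region of $f_\alpha$.

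This word is now fixed. Choose $\epsilon_0\le\epsilon_1/2$ so small that, for the policies $f_\theta$, the interval $I$ still spans the corresponding compact subinterval from Step 1. After the corresponding stay, Lemma 4 gives an interval $I_0$ that spans $[-r,r]$.

*Step 3: the price sequence.* Fix a non-anticipating policy. Suppose $I_l$ spans $[-r,r]$ at state $i$, and let $\widehat W$ be the policy's total value at prices $p^i$. Let $\widehat W(B)$ be its total value at prices $p^{j(B)}$ after the word $B$. By (4) and optional stopping,
$$\sum_{B\in\mathcal B_i}\mathbf P(B)\widehat W(B)\le\widehat W.$$
Let $G>1$ be the smallest of the four sums in Lemma 3(b). Then some $B\in\mathcal B_i$ satisfies
$$\widehat W(B)\le \widehat W\,g(B)/G.$$
Append this word. Lemma 4 gives $I_{l+1}\subseteq I_l$, spanning $[-r,r]$ at $j(B)$, on which $W(\theta)/\widehat W$ has been multiplied by at least $G$.

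Continue indefinitely, and take $\theta\in\bigcap_lI_l$. Only finitely many words are used, so wealth can increase by at most a bounded factor within a word. Values at prices in $\mathcal P$ are comparable to wealth. Hence (2) holds for $f_\theta$ with $c=(\log G)/L^*$, where $L^*$ is the greatest length of a word in the sets $\mathcal B_i$. ∎

**Remark 1** Step 3 also applies to a single split interval policy, with the initial portfolio as the parameter. Choosing only the starting point in hindsight already gives an exponential advantage.

## 4 Growth optimal policies in three-asset markets

We now show that split interval policies are limits of Bellman policies. Assume $\lambda>0$. Let $R$ be a positive random variable with
$$\mathbf E|\log R|<\infty,\qquad \mathbf ER>1,\qquad \mathbf E(1/R)>1.\tag{7}$$
The last two conditions say that the costless log-optimal portfolio of the market $(R,1)$ holds both assets.

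**Lemma 5** *Give the two-asset market $(R,1)$ the cost rates $(\lambda,\lambda_3)$. Its Bellman solution is unique up to a constant. Its Bellman policy is unique, and is the interval policy of a wide interval $\alpha\subset(0,1)$.*

*Suppose $e^\theta R$ satisfies (7) for all $\theta$ in a compact interval $\Theta$. Then its interval $\alpha(\theta)$ is continuous in $\theta$, and $\alpha_1(\theta)$ is strictly increasing. As the costs tend to zero, both endpoints converge uniformly to the costless log-optimal fraction $\pi(\theta)$.*

**Proof:** For $V\in\mathcal V$ write $V(b)=\log b(2)+F(t)$, where $t=\log(b(1)/b(2))$. Restrict attention to the nonempty closed convex subset of $\mathcal V$ on which $F$ is convex. Since $V$ is also concave, $\phi=F'$ exists and is continuous.

Put $\Lambda(t)=e^t/(1+e^t)$. The derivative of $U$ with respect to $\log b(1)$ is
$$\psi(t)=\mathbf E\phi(t+\log R)=\Lambda(t+\log Q(t)),$$
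where $Q=\partial_1U/\partial_2U$. The function $Q$ is continuous, and it is non-increasing by concavity. A maximizer buys while $Q>q_1$ and sells while $Q<q_2$. So the Bellman operator acts by
$$\phi\ \mapsto\ \operatorname{median}\{\Lambda(t+\log q_2),\ \psi(t),\ \Lambda(t+\log q_1)\}.\tag{8}$$
This preserves monotonicity of $\phi$. By Schauder's theorem there is a solution with $\phi$ non-decreasing.

For this solution, $\phi(t)=\Lambda(t+\log\bar Q(t))$, where $\bar Q$ is $Q$ truncated to $[q_2,q_1]$. Fatou's lemma gives
$$Q(-\infty)\ge\bar Q(-\infty)\,\mathbf ER>\bar Q(-\infty),$$
so $Q(-\infty)>q_1$. Symmetrically, $Q(+\infty)<q_2$.

If $Q=q_1$ on an interval, then $U$ is constant on a segment with direction $(1,-q_1)$. This contradicts Lemma 1(e) at a value $R<1$ in the support. A value $R>1$ excludes $Q=q_2$ on an interval in the same way. Hence $Q=q_k$ at a single point $t_k$, and $t_1<t_2$. The maximizer is therefore unique, and it is the interval policy with $\alpha_k=\Lambda(t_k)$.

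The function $\phi$ is strictly increasing on $(-\infty,t_1]$, and $\mathbf P(R<1)>0$. Thus
$$\beta_2-\beta_1=\psi(t_2)-\psi(t_1)=\mathbf E\big[\phi(t_2+\log R)-\phi(t_1+\log R)\big]>0,$$
so the interval is wide. Repeating a move with $R<1$ leads from every position to one portfolio, so Lemma 1(d) gives uniqueness. Lemma 1(b) then gives continuity in $\theta$.

Now replace $R$ by $e^\theta R$ with $\theta>0$, and iterate (8) starting from $\phi$. The map (8) preserves order, so the iterates increase to the solution for the new market. Consequently
$$\psi_\theta(t_1)\ge\mathbf E\phi(t_1+\theta+\log R)>\psi(t_1).$$
Thus $Q_\theta(t_1)>q_1$, and the lower endpoint has strictly increased.

Finally, as the costs vanish, (8) forces $\phi\to\Lambda$ uniformly. The difference $\mathbf E\Lambda(t+\theta+\log R)-\Lambda(t)$ has the sign of $\pi(\theta)-\Lambda(t)$. Since $Q$ is monotone, $t_1$ and $t_2$ converge to $\operatorname{logit}\pi(\theta)$. The convergence is uniform because $\Theta$ is compact. ∎

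Call a three-asset market *symmetric* if its law is unchanged when the two stocks are exchanged.

**Lemma 6** *Let $X_k$ be regular symmetric markets converging to $(R,R,1)$, and let $\alpha$ be the interval of Lemma 5. For large $k$, the market $X_k$ has exactly one Bellman policy $f_k$, and $\|f_k-f_\alpha\|\to0$.*

**Proof:** Let $V_k$ be a symmetric concave solution. By Lemma 1(e), it has a unique maximizer $f_k$.

Fix $\rho<1$ in the support of $R$. Under repeated moves $(\rho,\rho,1)$, the policy $f_\alpha$ reaches the lower endpoint. It then buys the same relative amount in every period, which equalizes the stocks. So there is an $n_0$ such that $n_0$ of these moves lead every position to one symmetric portfolio $b^\#$. At $b^\#$ the policy buys both stocks and sells asset 3.

*The limit of the solutions.* Let $V$ be a subsequential limit of the $V_k$. It is a symmetric concave solution for $(R,R,1)$. At symmetric positions it has symmetric maximizers, so its restriction to these positions is the two-asset solution $\bar V$.

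The function $V^0(b)=\bar V(b(1)+b(2),b(3))$ also solves (3). Indeed, every feasible trade aggregates to a feasible two-asset trade, and $f_\alpha$ realizes the best of these. Concavity and symmetry give $V\le V^0$, with equality at symmetric positions. By Lemma 1(c), $V^0-V$ is maximal at $b^\#$. Hence $V=V^0$.

*The limit of the policies.* Let $b_k\to b$ and $z_k=f_k(b_k)\to z$. By Lemma 1(b), $z$ aggregates to the two-asset optimal trade. That trade exhausts the budget in (1). Since $\lambda>0$, it follows that $z$ does not buy one stock while selling the other.

Suppose $z_k(1)>z_k(2)$. Shifting a small amount from stock 1 to stock 2 would increase $U_k$, by symmetry and strict concavity. This shift is feasible unless $z_k(1)\le b_k(1)$ and $z_k(2)\ge b_k(2)$. In the limit,
$$z(1)>z(2)\quad\Longrightarrow\quad z(1)\le b(1)\ \text{ and }\ z(2)\ge b(2).$$
The same holds with the stocks exchanged. So $z$ buys the smaller holding first and sells the larger holding first, that is, $z=f_\alpha(b)$. This proves uniform convergence.

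*Uniqueness.* Choose $x_k$ in the support of $X_k$ with $x_k\to(\rho,\rho,1)$. For large $k$, the $n_0$ moves $x_k$ lead $f_k$ from every position to a portfolio near $b^\#$. There $f_k$ buys both stocks and sells asset 3. Such a trade is a local maximum of $U_k$ on a plane $p^1\cdot z=\text{const}$. By strict concavity and homogeneity, it always produces the same portfolio. Lemma 1(d) now applies. ∎

**Theorem 2** *Let $\lambda_1=\lambda_2\in(0,1)$ and $\lambda_3\in[0,1)$. Let $\Theta$ be a compact interval of positive length on which $e^\theta R$ satisfies (7). There are $\epsilon,c>0$ such that the following holds for every regular symmetric market $X$ within distance $\epsilon$ of $(R,R,1)$.*

*Each market*
$$X_\theta=\big(e^\theta X(1),\,e^\theta X(2),\,X(3)\big),\qquad\theta\in\Theta,$$
*has exactly one Bellman policy $f_\theta$. The class $\{f_\theta:\theta\in\Theta\}$ forces loss $c$, and so it has no universal policy.*

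*Moreover, one value of $c$ serves for all sufficiently small cost rates, with $\epsilon$ depending on those rates.*

**Proof:** By Lemma 5, the intervals $\alpha(\theta)$ satisfy the hypotheses of Theorem 1. Take $\epsilon_0$ and $c$ from that theorem.

The markets $X_\theta$ are regular and symmetric. For small $\epsilon$, each has a unique Bellman policy, and $\|f_\theta-f_{\alpha(\theta)}\|\le\epsilon_0$. Otherwise there would be counterexamples with $\epsilon_k\to0$ and $\theta_k\to\theta$, contradicting Lemma 6 for $e^\theta R$. By uniqueness and Lemma 1(b), $f_\theta(b)$ is jointly continuous in $\theta$ and $b$. Theorem 1 gives the loss $c$.

For the last assertion, take $\epsilon_0$ and $c$ instead from the costless case of Theorem 1, applied to the intervals $[\pi(\theta),\pi(\theta)]$. Here $\pi$ is continuous and strictly increasing. By Lemma 5, for small costs the policies $f_{\alpha(\theta)}$ are within $\epsilon_0/2$ of the costless split policies. For small $\epsilon$, the $f_\theta$ are then within $\epsilon_0$ of them. Every policy that is feasible with costs also satisfies (1) without costs, so the costless case applies. ∎

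**Corollary 1** *Consider cash and two stocks with a common cost rate in $(0,1)$. Let the log-returns of the stocks be jointly normal, with common mean $\theta$, common variance $\sigma^2$ and correlation $\varrho$. Let $\Theta\subset(-\sigma^2/2,\sigma^2/2)$ be a compact interval of positive length. If $\varrho<1$ is sufficiently close to one, then no policy is universal for the Bellman policies of the markets with $\theta\in\Theta$.*

**Proof:** Let $\log R$ be normal with mean zero and variance $\sigma^2$. Then $e^\theta R$ satisfies (7) for $|\theta|<\sigma^2/2$. The three-asset market with mean zero is symmetric, and it converges to $(R,R,1)$ as $\varrho\to1$. For $|\varrho|<1$ its support contains every positive vector $(x(1),x(2),1)$, so it is regular. ∎

**Remark 2** Unbounded returns are not needed. Let $R$ take two values, and let $X$ equal $(R,R,1)$ except with a small probability. On the exceptional event, let $X$ be uniform on $(K,1,1)$, $(1,K,1)$ and $(1,1,K)$. For large $K$ this market is regular, so Theorem 2 also covers markets with five outcomes.

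## 5 Conclusion

For the two-asset markets $(e^\theta R,1)$, Lemma 5 and the results of Iyengar (2005) give a universal policy for the Bellman policies. Replacing the first asset by two sufficiently close, non-redundant copies destroys this guarantee. The benchmark class has one parameter both before and after the split, so its size is not the obstacle. Theorem 1 shows that convexity of the no-trade set is not a remedy by itself. The rule that selects the trade matters, because it determines whether nearby portfolios stay together.

Our proofs require two assets with equal cost rates, and Theorem 2 also requires those assets to be exchangeable and nearly identical. We do not know whether the Bellman policies of weakly correlated three-asset markets admit a universal policy. We have also not determined the largest loss $c$ that can be forced.
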